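# The Limits of Over-Relaxation for Iterative TV Minimization on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niyobuhungiro, Setterqvist, Åström and Baravdish compute the total variation (TV) denoiser on a graph by updating a flow one edge at a time. We determine how far their algorithm can be accelerated on a grid with $N=n^d$ vertices by choosing in advance an enumeration of the edges and a relaxation parameter in $(0,2)$ for each edge. In the worst case over images and initial flows, the best choice needs order $N^{3/2}$ sweeps per digit of accuracy if $d=2$, and order $N^2$ if $d\ge3$. The unrelaxed algorithm needs order $N^2$ in both cases. The upper bounds hold for the nonlinear iteration from its first sweep. The gain in two dimensions comes from planarity: a raster scan that treats the edge below each pixel before the edge to its right attains $N^{3/2}$, while the scan with these two steps exchanged stays at $N^2$ or worse for all parameters.

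## 1. Introduction

### 1.1. Background

Let $u_0$ be a noisy image on the $N$ vertices of a connected graph $G=(V,E)$. The graph version of the denoising model of Rudin, Osher and Fatemi [13] replaces $u_0$ by the minimizer $u_{opt}$ of

$$\tfrac12\|u_0-u\|_{\ell^2}^2+t\,\|\operatorname{grad}u\|_{\ell^1},\qquad t>0. \tag{1.1}$$

Niyobuhungiro, Setterqvist, Åström and Baravdish [10] solve the dual of (1.1) by sweeping through the edges in a fixed order. At each edge they optimize the flow and truncate it to $[-t,t]$. They prove convergence for every enumeration of the edges, obtain a parallel version from an edge colouring, and leave the rate for later study.

Linear convergence of such coordinate descent methods goes back to Luo and Tseng [9]. Explicit bounds are known from decomposable submodular minimization. By the results of Ene, Nguyen and Végh [3], see also Li and Milenkovic [8], random coordinate descent halves the expected dual gap with the work of $O(N^2)$ sweeps. Recent estimates for cyclic methods with a given ordering are due to Gladin and Ibodova [5] and to Park [12]. The latter paper characterizes the sharp contraction factor of one sweep.

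The classical way to accelerate a cyclic method, without extra storage or loss of monotonicity, is to multiply each correction by a factor $\omega\in(0,2)$. The constrained form of this successive over-relaxation was analysed by Cryer [2]. For consistently ordered linear systems, Young [19] showed that the best $\omega$ reduces the number of sweeps to the order of its square root. On a path with inactive constraints this turns $N^2$ into $N$; the spectrum in that case is computed in [7].

Young's theory does not cover images. Three edges at a common vertex are mutually coupled, so no ordering is consistent. Moreover the system is singular and the iteration is nonlinear. The influence of the ordering on linear problems has been studied by Varga [16], Oswald and Zhou [11], and Sun and Ye [15]. The general bounds in [11] remain proportional to the condition number for every $\omega$. These works do not decide whether over-relaxation lowers the exponent $2$ for (1.1).

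### 1.2. Main contributions and motivation

We answer this question on the grid $\{1,\dots,n\}^d$ with $d\ge2$. The enumeration and the parameters are fixed before the image is given. Let $1-1/\tau$ be the worst asymptotic convergence factor per sweep, over all images and initial flows. Theorems 3.2 and 4.6 give the following orders of $\tau$ as $n\to\infty$.

| Grid | $\omega=1$, any enumeration | Best enumeration and parameters |
|---|---|---|
| $d=2$ | $N^2$ | $N^{3/2}$ |
| $d\ge3$ | $N^2$ | $N^2$ |

The lower bounds in the last column allow a different parameter on every edge. In particular, Young's square-root gain is unattainable on images.

For $d=2$ the optimal order is attained by $\omega=2/(1+4/n)$ together with any enumeration that goes counterclockwise around every vertex. The dual gap then halves in every $9N^{3/2}$ sweeps, from any initial flow. One such enumeration is a four-colouring, so the gain is available in parallel. For $d\ge3$, Theorem 4.7 gives a lower bound of order $N^2$ even for parameters in $[1,2)$ that are chosen adaptively during the run.

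The following picture motivates the proofs. When $\omega$ is close to $2$, an update nearly exchanges the values at two vertices, so errors travel along paths instead of diffusing. A cycle that crosses such a path, in the sense of the enumeration, reflects them. We construct images whose minimizer has a flat region made of a long path with $K$ crossing cycles, and obtain $\tau\gtrsim NK$. In the plane one can always force $K\gtrsim\sqrt N$, and in higher dimensions $K\gtrsim N$.

### 1.3. Overview

Section 2 fixes the notation and studies a skew form attached to the enumeration. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the slow images and proves the lower bounds. Section 5 discusses the scope of the results.

## 2. Notation and definitions

Throughout, $G$ is the nearest-neighbour grid on $V=\{1,\dots,n\}^d$, where $d,n\ge2$, and $N=n^d$. Its edges are oriented arbitrarily. Unmarked norms are Euclidean or the corresponding operator norms. The letter $c$ denotes positive constants that depend only on $d$.

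### 2.1. Flows and duality

A *flow* is a function on $E$. For an edge $e$ from $v$ to $v'$ put $\operatorname{grad}u(e)=u(v')-u(v)$, and let $\operatorname{div}$ be the adjoint of $\operatorname{grad}$. Then $\|\operatorname{div}\|^2\le4d$. A *circulation* is a flow with zero divergence.

Let $\mathcal B=[-t,t]^E$. A flow $g^*\in\mathcal B$ is *optimal* if it minimizes $\|u_0-\operatorname{div}g\|$ over $\mathcal B$. By convexity this is equivalent to

$$\langle\operatorname{grad}(u_0-\operatorname{div}g^*),\,h-g^*\rangle\le0\quad\text{for all }h\in\mathcal B. \tag{2.1}$$

Every optimal flow satisfies $u_{opt}=u_0-\operatorname{div}g^*$, see [10, Section 3].

Given $g\in\mathcal B$ and an optimal $g^*$, we write

$$u=u_0-\operatorname{div}g,\qquad f=g^*-g,\qquad w=\operatorname{div}f=u-u_{opt}.$$

The *dual gap* is $\mathcal E(g)=\frac12\|u\|^2-\frac12\|u_{opt}\|^2$. By (2.1),

$$\mathcal E(g)=\langle u_{opt},w\rangle+\tfrac12\|w\|^2\ge\tfrac12\|w\|^2. \tag{2.2}$$

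The next lemma is the graph case of a known estimate [3, 8]. We include its short proof.

**Lemma 2.1.** *If $g^*$ is the optimal flow nearest to $g\in\mathcal B$, then $\|f\|^2\le\frac12N^2\mathcal E(g)$.*

*Proof.* Direct the edges in the support of $f$ according to the sign of $f$. Suppose that they contain a directed cycle. Subtracting a small circulation along it from $g^*$ keeps the flow in $\mathcal B$, preserves its divergence and brings it nearer to $g$. This is impossible.

Hence $f$ is a sum of flows along simple paths, of total strength $\frac12\|w\|_{\ell^1}\le\frac12\sqrt N\|w\|$. A unit flow along a simple path has norm at most $\sqrt N$. Thus $\|f\|\le\frac12N\|w\|$, and (2.2) finishes the proof. ∎

### 2.2. The algebra of an enumeration

An *enumeration* is a linear order $<$ on $E$. Write

$$A=\operatorname{grad}\operatorname{div}=2I+L+L^*,\qquad S=\tfrac12(L-L^*),$$

where $L$ is strictly lower triangular in this order. The matrix $S$ is skew. Its absolute row and column sums are at most $2d-1$, so $\|S\|\le2d-1$.

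For a flow $a$, let $a_v(e)=\pm a(e)$ be the amount that enters $v$ through an incident edge $e$. Then

$$\langle Sa,b\rangle=\sum_{v}s_v(a,b),\qquad s_v(a,b)=\frac12\sum_{e<e'\text{ at }v}\big(a_v(e)b_v(e')-a_v(e')b_v(e)\big). \tag{2.3}$$

This is the abelian case of the form that Fock and Rosly [4] attach to a graph with ordered edges at each vertex. On circulations it is the intersection form of the associated surface. We prove the facts that we need directly.

The enumeration induces a cyclic order on the edges at each vertex. Two disjoint pairs of edges at a vertex *interlace* if they alternate in this order.

**Lemma 2.2.** *Let $a$ and $b$ have zero divergence at $v$. Then $s_v(a,b)$ depends on the enumeration only through the cyclic order at $v$. If $a$ and $b$ each carry one unit through $v$, on disjoint pairs of edges, then $s_v(a,b)=\pm1$ when the pairs interlace and $s_v(a,b)=0$ otherwise.*

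*Proof.* Moving the first edge $e_0$ at $v$ to the last place changes $s_v(a,b)$ by

$$-\sum_{e\ne e_0}\big(a_v(e_0)b_v(e)-a_v(e)b_v(e_0)\big).$$

This is zero because $\sum_ea_v(e)=\sum_eb_v(e)=0$.

For the second claim, there are two cases up to signs and cyclic shifts. The vectors $a_v=(1,0,-1,0)$ and $b_v=(0,1,0,-1)$ give $s_v=1$. The vectors $a_v=(1,-1,0,0)$ and $b_v=(0,0,1,-1)$ give $s_v=0$. ∎

**Definition 2.3.** An interior vertex is *crossed* if some pair of perpendicular edges at it interlaces with another pair of edges at it. For $d=2$, an enumeration is *planar* if the cyclic order at every vertex is the counterclockwise one.

**Remark 2.4.** If $d\ge3$, every interior vertex is crossed. Indeed, it has $2d(d-1)>2d$ perpendicular pairs of edges, and only $2d$ pairs are consecutive in the cyclic order. A pair that is not consecutive interlaces with some other pair.

If $d=2$, exactly one of the three pairings of the four edges at an interior vertex interlaces. So the vertex is uncrossed precisely when its horizontal pair interlaces with its vertical pair.

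**Example 2.5.** Let $d=2$.

1. Scan the rows from top to bottom and each row from left to right. At each pixel take the edge below it and then the edge to its right. The order at a vertex is up, left, down, right, so the enumeration is planar.
2. In the same scan, take the edge to the right first. The order is now up, left, right, down, and every interior vertex is crossed.
3. Colour each edge by its direction as seen from the endpoint with even coordinate sum. Take the colours in the order right, up, left, down. This is a proper four-colouring and a planar enumeration. It is the four-step driving protocol of Rudner, Lindner, Berg and Levin [14].
4. If all horizontal edges precede all vertical edges, every interior vertex is crossed.

**Lemma 2.6.** *Let $d=2$ and let the enumeration be planar. There is a linear map $\Psi:\mathbb R^E\to\mathbb R^V$ with $\|\Psi\|\le3n/2$ such that, for all flows $a$ and $b$,*

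$$\langle Sa,b\rangle=\langle\Psi a,\operatorname{div}b\rangle-\langle\operatorname{div}a,\Psi b\rangle. \tag{2.4}$$

*Proof.* We first show that $\langle Sa,b\rangle=0$ for circulations. These are spanned by the counterclockwise unit flows around unit squares, so let $a$ and $b$ be two such flows.

If the squares are equal or disjoint, the claim is clear. If they share only a vertex, their pairs of edges there do not interlace, and Lemma 2.2 applies. Suppose that they share an edge with endpoints $v$ and $v'$. The half-turn about its midpoint preserves counterclockwise order, exchanges $a$ with $b$, and exchanges $v$ with $v'$. By Lemma 2.2, $s_{v'}(a,b)=s_v(b,a)=-s_v(a,b)$, so the two contributions to (2.3) cancel.

Thus $\Pi S\Pi=0$, where $\Pi$ is the orthogonal projection onto the circulations. Let $\operatorname{grad}^+$ be the pseudoinverse of $\operatorname{grad}$, and put $\Psi=\frac12\operatorname{grad}^+S(I+\Pi)$. Since $\operatorname{grad}\operatorname{grad}^+=I-\Pi$,

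$$\operatorname{grad}\Psi-\Psi^*\operatorname{div}=\tfrac12(I-\Pi)S(I+\Pi)+\tfrac12(I+\Pi)S(I-\Pi)=S-\Pi S\Pi=S.$$

This is (2.4). The smallest positive eigenvalue of the grid Laplacian is $4\sin^2(\pi/(2n))\ge4/n^2$. Hence $\|\operatorname{grad}^+\|\le n/2$, and $\|S\|\le3$ gives the norm bound. ∎

## 3. Over-relaxed TV minimization on the grid

### 3.1. Algorithm and problem formulation

Fix an enumeration and parameters $\omega_e\in(0,2)$ for $e\in E$. Let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[-t,t]$.

**Algorithm 1.** Choose $g_0\in\mathcal B$ and set $g_{k+1}=Tg_k$. The *sweep* $T$ visits the edges in the order of the enumeration and performs, with the current flow $g$,

$$g(e)\leftarrow\operatorname{clip}\Big(g(e)+\frac{\omega_e}{2}\operatorname{grad}(u_0-\operatorname{div}g)(e)\Big).$$

The $k$th approximation is $u^k=u_0-\operatorname{div}g_k$.

For $\omega\equiv1$ this is the algorithm of [10]. We measure its speed by

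$$\rho=\sup_{u_0\in\mathbb R^V,\ g_0\in\mathcal B}\ \limsup_{k\to\infty}\|u^k-u_{opt}\|^{1/k},\qquad\tau=\frac1{1-\rho}.$$

By scaling, these numbers do not depend on $t$.

**Problem 1.** Find the order of the infimum of $\tau$ over all enumerations and all parameters.

We will use the positive numbers

$$\varepsilon_e=\frac{2-\omega_e}{\omega_e}.$$

The letter $\varepsilon$ also denotes the corresponding diagonal matrix, and $\varepsilon(F)=\sum_{e\in F}\varepsilon_e$ for a set of edges $F$.

### 3.2. Description of one sweep

Primes indicate the quantities of Section 2.1 for a second flow $g'$, with the same $g^*$.

**Proposition 3.1.** *Let $g,g'\in\mathcal B$ and $\delta=g'-g$, and put*

$$\nu=\tfrac12\operatorname{grad}(u+u')-(\varepsilon+S)\delta. \tag{3.1}$$

*Then $g'=Tg$ if and only if $\langle\nu,h-g'\rangle\le0$ for all $h\in\mathcal B$. In that case, for every optimal $g^*$,*

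$$\langle\varepsilon\delta,\delta\rangle\le\mathcal E(g)-\mathcal E(g'), \tag{3.2}$$

$$\mathcal E(g')+\tfrac18\|w+w'\|^2\le\langle(\varepsilon+S)\delta,f'\rangle+\tfrac d2\|\delta\|^2. \tag{3.3}$$

*Proof.* Suppose that the edges before $e$ already carry the values of $g'$. The gradient used at $e$ is then $r(e)$, where $r=\operatorname{grad}u-L\delta$. Since $\omega_e/2=1/(1+\varepsilon_e)$, the update returns $g'(e)$ exactly when

$$\big(r(e)-(1+\varepsilon_e)\delta(e)\big)\big(x-g'(e)\big)\le0\quad\text{for all }x\in[-t,t].$$

We have $I+L=\frac12A+S$ and $\operatorname{grad}u'=\operatorname{grad}u-A\delta$. Therefore $r-(I+\varepsilon)\delta=\nu$, and induction along the enumeration proves the equivalence.

The choice $h=g$ gives $\langle\nu,\delta\rangle\ge0$. As $S$ is skew,

$$\mathcal E(g)-\mathcal E(g')=\tfrac12\langle u+u',\operatorname{div}\delta\rangle=\langle\nu,\delta\rangle+\langle\varepsilon\delta,\delta\rangle,$$

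which proves (3.2).

The choice $h=g^*$ gives $\frac12\langle u+u',w'\rangle\le\langle(\varepsilon+S)\delta,f'\rangle$. By (2.2) and $w-w'=\operatorname{div}\delta$, the left side equals

$$\mathcal E(g')+\tfrac12\langle w,w'\rangle=\mathcal E(g')+\tfrac18\|w+w'\|^2-\tfrac18\|\operatorname{div}\delta\|^2.$$

Now (3.3) follows from $\|\operatorname{div}\|^2\le4d$. ∎

### 3.3. Convergence results

Part (a) below is a routine consequence of Lemma 2.1 and serves as the baseline. In part (b) we add a cross term to the Lyapunov function, a device familiar from hypocoercivity [17].

**Theorem 3.2.** *Let $u_0$, $t>0$ and $g_0\in\mathcal B$ be arbitrary.*

*(a) For $\omega\equiv1$ and every enumeration,*

$$\mathcal E(g_{k+1})\le\Big(1-\frac1{3d^2N^2}\Big)\mathcal E(g_k).$$

*Consequently $\tau\le6d^2N^2$.*

*(b) Let $d=2$, let the enumeration be planar, and let $\omega\in(0,2)$ be the same on all edges. Then for all $k\ge1$,*

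$$\mathcal E(g_k)\le\frac1k\Big(\frac{\varepsilon N^2}{2}+\frac{10N}{\varepsilon}\Big)\mathcal E(g_0). \tag{3.4}$$

*For $\omega=2/(1+4/n)$, the gap is at least halved in every $9N^{3/2}$ sweeps, and $\tau\le36N^{3/2}$.*

*Proof.* (a) Apply (3.3) with $g^*$ nearest to $g'=Tg$. By Lemma 2.1 and $\|I+S\|\le2d$,

$$\mathcal E(g')\le2dN\|\delta\|\sqrt{\mathcal E(g')/2}+\tfrac d2\|\delta\|^2\le\tfrac12\mathcal E(g')+\big(d^2N^2+\tfrac d2\big)\|\delta\|^2.$$

With (3.2) this gives $\mathcal E(g')\le(2d^2N^2+d)(\mathcal E(g)-\mathcal E(g'))$, and the contraction follows. The bound on $\tau$ follows from (2.2).

(b) Fix the optimal flow $g^*$ nearest to $g_0$. Take $\Psi$ from Lemma 2.6, put $\beta=\|\Psi\|$, and define

$$\Phi(f)=\langle\operatorname{div}f,\Psi f\rangle,\qquad\Lambda(f)=\tfrac\varepsilon2\|f\|^2-\Phi(f).$$

Consider one sweep $g'=Tg$. Since $\delta=f-f'$,

$$\Phi(f)-\Phi(f')=\langle w,\Psi\delta\rangle+\langle\operatorname{div}\delta,\Psi f'\rangle.$$

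Combining this with (2.4), we obtain

$$\langle S\delta,f'\rangle=\langle\Psi\delta,w+w'\rangle-\Phi(f)+\Phi(f').$$

We also have

$$\langle\delta,f'\rangle\le\tfrac12\big(\|f\|^2-\|f'\|^2\big),\qquad\langle\Psi\delta,w+w'\rangle\le2\beta^2\|\delta\|^2+\tfrac18\|w+w'\|^2.$$

Insert these three relations into (3.3) and use (3.2). The result is

$$\mathcal E(g')\le\Lambda(f)-\Lambda(f')+\frac{2\beta^2+1}{\varepsilon}\big(\mathcal E(g)-\mathcal E(g')\big).$$

The gap is nonincreasing, so summation over $k$ sweeps gives, with $f_j=g^*-g_j$,

$$k\,\mathcal E(g_k)\le\Lambda(f_0)-\Lambda(f_k)+\frac{2\beta^2+1}{\varepsilon}\mathcal E(g_0).$$

By (2.2), every $j$ satisfies

$$|\Phi(f_j)|\le\beta\|f_j\|\,\|\operatorname{div}f_j\|\le\frac\varepsilon2\|f_j\|^2+\frac{\beta^2}{\varepsilon}\mathcal E(g_0).$$

Hence $\Lambda(f_0)-\Lambda(f_k)\le\varepsilon\|f_0\|^2+2\beta^2\mathcal E(g_0)/\varepsilon$. Lemma 2.1 and $4\beta^2+1\le10N$ now give (3.4).

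For $\varepsilon=4/n$ the bracket in (3.4) equals $\frac92N^{3/2}$. The estimate applies with any iterate in place of $g_0$, so the gap halves in every $m=9N^{3/2}$ sweeps. By (2.2), $\rho\le2^{-1/(2m)}\le1-1/(4m)$. ∎

## 4. Lower bounds

### 4.1. Slow modes on a flat region

The local rate of a dual TV method is known to depend on the subgraph of unsaturated edges, see for example [18]. We first show that every induced subgraph $H$ occurs in this role. Flows on $H$ are extended by zero to $G$. The matrices $A$ and $S$ of $H$, with the inherited enumeration, are principal submatrices of those of $G$.

Define

$$u^*=\mathbf 1_{V\setminus V(H)},\qquad g^*=t\operatorname{grad}u^*,\qquad u_0=u^*+\operatorname{div}g^*. \tag{4.1}$$

Condition (2.1) holds, so $g^*$ is optimal and $u_{opt}$ is the binary image $u^*$.

**Proposition 4.1.** *Let $H$ be an induced subgraph of $G$. Suppose that $\mu\in\mathbb C$ and a complex flow $f\ne0$ on $H$ satisfy*

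$$(\varepsilon+S)f=\mu Af\quad\text{on the edges of }H. \tag{4.2}$$

*Then $\tau\ge|\mu|$.*

*Proof.* Taking the Hermitian product with $f$ gives $\operatorname{Re}\mu\,\|\operatorname{div}f\|^2=\langle\varepsilon f,f\rangle>0$. Thus $\operatorname{div}f\ne0$ and $\operatorname{Re}\mu>0$. The number $\lambda=(2\mu-1)/(2\mu+1)$ therefore satisfies

$$|\lambda|<1,\qquad(1-\lambda)\mu=\tfrac12(1+\lambda),\qquad1-|\lambda|\le\frac2{|2\mu+1|}\le\frac1{|\mu|}.$$

Take the image (4.1), and put $g_k=g^*-\eta\operatorname{Re}(\lambda^kf)$ with $\eta>0$ small. Since $g^*=0$ on $H$, all $g_k$ belong to $\mathcal B$. We compute the flow $\nu$ of (3.1) for the pair $g_k,g_{k+1}$.

- On the edges of $H$, equation (4.2) gives $\nu=0$.
- On edges with no endpoint in $H$, every term of $\nu$ is zero.
- On edges with exactly one endpoint in $H$, we have $g_{k+1}=\pm t$ and $\nu=\pm1+O(\eta)$, with the same sign and uniformly in $k$.

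There are no other edges because $H$ is induced. Proposition 3.1 shows that $g_{k+1}=Tg_k$ for all $k$.

The error is $u^k-u_{opt}=\eta\operatorname{Re}(\lambda^k\operatorname{div}f)$. After replacing $f$ by $if$ if necessary, we have $\limsup_k\|u^k-u_{opt}\|^{1/k}=|\lambda|$. Hence $\rho\ge|\lambda|$. ∎

**Definition 4.2.** A *necklace* is the union of a simple path $P$ and pairwise vertex-disjoint cycles $C_1,\dots,C_K$, where $K\ge0$. Each cycle must meet $P$ in exactly one vertex, at which its two edges interlace with two edges of $P$.

The necklace has *tails of length $q$* if the first $q$ and the last $q$ vertices of $P$ form disjoint sets $V_-$ and $V_+$ that meet no cycle. We then write $P^\circ$ for the set of edges of $P$ contained in neither tail.

**Proposition 4.3.** *If $G$ contains an induced necklace $H$ with tails of length $q\ge1$, then*

$$\tau\ge\frac q2\Big(\varepsilon(P^\circ)+\sum_{i=1}^K\frac1{\varepsilon(C_i)}\Big)-34N. \tag{4.3}$$

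*Proof.* All operators in this proof are those of $H$. Let $a_i$ be a unit circulation around $C_i$. These flows span the circulations of $H$. They satisfy $\langle Sa_i,a_j\rangle=0$, because the cycles are vertex-disjoint and $S$ is skew.

*Reduction to an eigenvalue problem.* Let $X$ be the space of functions on $V(H)$ with sum zero. For $w\in X$, let $Rw$ be the unique flow with divergence $w$ such that $\langle\varepsilon Rw,a_i\rangle=0$ for all $i$. Put

$$\kappa_i(w)=\langle SRw,a_i\rangle,\qquad Fw=Rw-\sum_i\frac{\kappa_i(w)}{\varepsilon(C_i)}\,a_i.$$

Then $\operatorname{div}Fw=w$, and $(\varepsilon+S)Fw$ is orthogonal to every $a_i$. Hence $(\varepsilon+S)Fw=\operatorname{grad}\Gamma w$ for a linear map $\Gamma:X\to X$.

If $\Gamma w=\mu w$ with $w\ne0$ complex, then $f=Fw$ solves (4.2). By Proposition 4.1, $\tau$ is at least the spectral radius of $\Gamma$. Pairing the equation that defines $\Gamma$ with $Rw'$ gives

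$$\langle\Gamma w,w'\rangle=\langle\varepsilon Rw,Rw'\rangle+\sum_i\frac{\kappa_i(w)\kappa_i(w')}{\varepsilon(C_i)}+\langle SRw,Rw'\rangle. \tag{4.4}$$

*The norm of $\Gamma$.* Let $p$ be the unit flow along $P$, and take $w=(\mathbf 1_{V_+}-\mathbf 1_{V_-})/q$. Then $Rw$ is supported on $P$ and equals $p$ on $P^\circ$. Lemma 2.2 gives $\kappa_i(w)=\pm1$. Since $\|w\|^2=2/q$, formula (4.4) yields

$$\|\Gamma\|\ge\frac q2\Big(\varepsilon(P^\circ)+\sum_i\frac1{\varepsilon(C_i)}\Big). \tag{4.5}$$

*The skew part of $\Gamma$.* Let $v_0$ be the first vertex of $P$. For $x\in V(H)$, put $b_x=R(\mathbf 1_x-\mathbf 1_{v_0})$, and let $\hat x$ be the vertex of $P$ nearest to $x$ in $H$. The flow $b_x$ carries one unit along $P$ from $v_0$ to $\hat x$. If $x\ne\hat x$, it then divides this unit between the two arcs from $\hat x$ to $x$, in inverse proportion to their $\varepsilon$-lengths. In particular $|b_x|\le1$.

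Let $v\notin\{x,y,\hat x,\hat y\}$. On the edges at $v$, the flows $b_x$ and $b_y$ are both multiples of $p$ if $v\in P$, and both multiples of $a_i$ if $v\in C_i\setminus P$. Thus $s_v(b_x,b_y)=0$. Each of the at most four remaining vertices has degree at most four in $H$, so it contributes at most $6$ to (2.3) in absolute value. Therefore $|\langle Sb_x,b_y\rangle|\le24$.

For $w\in X$ we have $Rw=\sum_xw(x)b_x$. By (4.4), the skew part of $\Gamma$ is, up to sign, the compression to $X$ of the matrix $(\langle Sb_x,b_y\rangle)_{x,y}$. Its Frobenius norm is at most $24N$.

*The spectral radius.* We estimate the departure from normality, as in Henrici [6]. In a Schur basis, $\Gamma=D+U$ with $D$ diagonal and $U$ strictly upper triangular. The off-diagonal part of $\frac12(\Gamma-\Gamma^*)$ is $\frac12(U-U^*)$. Hence $\|U\|\le\|U\|_{F}\le24\sqrt2\,N\le34N$. The spectral radius is $\|D\|\ge\|\Gamma\|-34N$, and (4.5) completes the proof. ∎

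### 4.2. Necklaces in the grid

From now on $n$ is sufficiently large in terms of $d$. Let

$$Q=V\cap[n/4,3n/4]^d,\qquad Q_0=V\cap[n/3,2n/3]^d.$$

Every box in $\mathbb Z^m$ has a Hamiltonian path along which the last coordinate is nondecreasing. It is obtained inductively, by traversing successive layers forwards and backwards. We call this the *serpentine order*.

**Lemma 4.4.** *There are $d2^{d-1}$ induced paths in $G$, with tails of length $q\ge cN$, such that every edge contained in $Q$ belongs to $P^\circ$ for one of these paths $P$.*

*Proof.* Choose a direction $i$ and a parity for each of the other coordinates. The grid lines in direction $i$ with these parities are indexed by a box in $\mathbb Z^{d-1}$. List them in serpentine order. Join consecutive lines through the single vertex between their ends, alternately in the faces $x_i=n$ and $x_i=1$. This gives an induced path.

The lines whose last transverse coordinate is below $n/4$ come first, and those for which it exceeds $3n/4$ come last. Each of these groups has at least $cN$ vertices and misses $Q$, so they provide the tails. Every edge lies on a line for one of the $d2^{d-1}$ choices. ∎

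**Lemma 4.5.** *For every enumeration, $G$ contains an induced necklace with tails of length $q\ge cN$ and with $K$ cycles, all contained in $Q$, such that:*

*(a) if all interior vertices are crossed, then $K\ge cN$ and the cycles have length four;*

*(b) if $d=2$, then $K\ge c\sqrt N$.*

*Proof.* Let $Y$ be the set of crossed vertices in $Q_0\cap9\mathbb Z^d$. We first build a necklace with one cycle of length four at each point of $Y$. This proves (a).

We work in the coarse lattice $3\mathbb Z^d$. Consider the blocks $B_z=z+\{-3,0,3\}^d$, with $z\in9\mathbb Z^d$, that are contained in $V$, and list them in serpentine order. Join consecutive blocks by the coarse edge between the centres of their facing sides. Every block except the first and last now has an entry and a different exit, both in its shell $B_z\setminus\{z\}$.

The shell is 2-connected. For $d=2$ it is a cycle. For $d\ge3$ it is the union of its $2d$ faces, which are 2-connected grids, and any two faces that are not opposite share at least two vertices.

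If $z\notin Y$, join the entry to the exit by a simple path in the shell. If $z\in Y$, let $\xi,\xi'$ be the unit directions of two perpendicular edges at $z$ that interlace with the edges in directions $\zeta,\zeta'$. By Menger's theorem, the shell contains two disjoint paths, possibly trivial, that link the entry and the exit to the set $\{z+3\zeta,z+3\zeta'\}$. Join these paths through $z$.

We obtain a simple coarse path. Subdividing each of its edges into three gives a path $P$ in $G$. At every $z\in Y$ attach the square with vertices $z$, $z+\xi$, $z+\xi+\xi'$, $z+\xi'$.

To see that the result is induced, let $W$ be the set of vertices with at most one coordinate not divisible by $3$. It contains $P$.

- Two adjacent vertices of $W$ lie on one coarse edge, and at least one of them is interior to it. Hence $P$ is induced.
- The neighbours of $z+\xi$ in $W$ are $z$ and $z+2\xi$, and $P$ does not use the coarse edge from $z$ to $z+3\xi$. The same holds for $\xi'$.
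- The neighbours of $z+\xi+\xi'$ in $W$ are $z+\xi$ and $z+\xi'$.
- Different squares are at distance at least seven.

The blocks with $z_d<n/4$ and those with $z_d>3n/4$ provide tails of length $cN$.

For (b), move the origin to a point of $9\mathbb Z^2$ nearest to the centre of the grid, and put $r=\lfloor n/20\rfloor$. Consider the vertices $(x,0)$ with $x\in9\mathbb Z$ and $r+2\le x\le2r$. There are at least $cn$ of them, and they lie in $Q_0$. If at least half are crossed, the necklace above has $K\ge cn$.

Otherwise, for each uncrossed $(x,0)$ among them take the cycle $\{y:\|y\|_\infty=x\}$. Start $P$ as the horizontal segment from $(r,0)$ to $(3r,0)$. It meets each cycle once, and the edges interlace there by Remark 2.4. Prolong its two ends through the columns

$$\{r-2j\}\times\{0,\dots,r\}\quad\text{and}\quad\{3r+2j\}\times\{0,\dots,r\},\qquad0\le j\le r/2,$$

respectively, joining consecutive columns alternately at the top and at the bottom. These tails have at least $cN$ vertices and stay at distance at least two from the cycles. The cycles lie in $Q$, at mutual distance at least nine. The necklace is therefore induced, and $K\ge cn$. ∎

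### 4.3. Optimality results

We can now solve Problem 1.

**Theorem 4.6.** *Let $d\ge2$ and let $n$ be sufficiently large in terms of $d$. Fix any enumeration and any parameters $\omega_e\in(0,2)$.*

*(a) If $d=2$, then $\tau\ge cN^{3/2}$. If moreover $\omega$ is the same on all edges, then $\tau\ge c(\varepsilon N^2+N/\varepsilon)$.*

*(b) If $d\ge3$, or if $d=2$ and all interior vertices are crossed, then $\tau\ge cN^2$.*

*Consequently the infimum in Problem 1 has order $N^{3/2}$ for $d=2$ and order $N^2$ for $d\ge3$.*

*Proof.* Let $\Sigma$ be the sum of $\varepsilon_e$ over the edges contained in $Q$. One of the paths of Lemma 4.4 has $\varepsilon(P^\circ)\ge c\Sigma$. Proposition 4.3, applied without cycles, gives

$$\tau\ge cN\Sigma-34N.$$

The cycles in Lemma 4.5 are disjoint and contained in $Q$. By the Cauchy–Schwarz inequality, $\sum_i1/\varepsilon(C_i)\ge K^2/\Sigma$. Proposition 4.3 therefore also gives

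$$\tau\ge cNK^2/\Sigma-34N.$$

We average these two bounds. Since $\Sigma+K^2/\Sigma\ge2K\ge c\sqrt N$, the term $34N$ can be absorbed for large $n$. Thus

$$\tau\ge cN\big(\Sigma+K^2/\Sigma\big)\ge2cNK.$$

In case (a) we have $K\ge c\sqrt N$, and for constant $\omega$ the sum $\Sigma$ has order $\varepsilon N$. In case (b) we have $K\ge cN$, by Remark 2.4 and Lemma 4.5(a). The matching upper bounds are in Theorem 3.2. ∎

Together with (3.4), part (a) shows that $\tau$ has order $\varepsilon N^2+N/\varepsilon$ for every planar enumeration, uniformly over constant $\omega\in(0,2)$. Planar enumerations are thus optimal, up to a constant factor, for each such $\omega$.

In case (b), varying the over-relaxation during the run does not remove the obstruction.

**Theorem 4.7.** *Let $n$ be sufficiently large in terms of $d$, and fix an enumeration for which all interior vertices are crossed, as is automatic for $d\ge3$. There are $u_0$ and $g_0\in\mathcal B$ such that*

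$$\|u^k-u_{opt}\|\ge c\,\|u^0-u_{opt}\|>0\qquad\text{for all }k\le cN^2,$$

*however a parameter in $[1,2)$ is chosen at each individual update.*

*Proof.* Take the necklace $H$ of Lemma 4.5(a) and the image (4.1). Write $f_k=g^*-g_k$ and $w_k=\operatorname{div}f_k$. Choose $f_0$ supported on $P$ with $w_0=\eta(\mathbf 1_{V_+}-\mathbf 1_{V_-})$. Then $\mathcal E(g_0)=\frac12\|w_0\|^2=\eta^2q$.

While $f$ is small and supported on $H$, an update outside $H$ changes nothing. An update in $H$ multiplies $\|f\|_\infty$ by at most $1+4d$. We may therefore fix $\eta>0$, independently of the parameters, so that during the first $N^2$ sweeps the flow changes only on $H$ and stays in $(-t,t)$ there. Proposition 3.1 applies to each sweep with the parameters used in it. It gives, on $H$,

$$(\varepsilon^{(k)}+S)\delta_k=\tfrac12\operatorname{grad}(w_k+w_{k+1}),\qquad0<\varepsilon^{(k)}_e\le1, \tag{4.6}$$

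where $\delta_k=g_{k+1}-g_k$.

Let $p$ and $a_i$ be as in the proof of Proposition 4.3. Orient the $a_i$ so that $\langle Sa_i,p\rangle=1$, and put $a=\sum_ia_i$. On $H$ the flow $Sa$ is orthogonal to all circulations. Hence $Sa=\operatorname{grad}\phi$ on $H$, with $\phi$ vanishing at some vertex. We have

$$\|\phi\|_\infty\le\|Sa\|_{\ell^1}\le8dK,\qquad\langle\phi,w_0\rangle=\langle Sa,f_0\rangle=\eta qK.$$

Pairing (4.6) with the circulation $a$ shows that

$$\langle\phi,w_k-w_{k+1}\rangle=\langle Sa,\delta_k\rangle=\langle a,\varepsilon^{(k)}\delta_k\rangle.$$

By (3.2) and $\|a\|^2=4K$, the square of this number is at most $4K(\mathcal E(g_k)-\mathcal E(g_{k+1}))$. Summing over the sweeps with the Cauchy–Schwarz inequality, we obtain

$$\langle\phi,w_k\rangle\ge\eta qK-2\eta\sqrt{kqK}\ge\tfrac12\eta qK\qquad\text{for }k\le qK/16.$$

For these $k$ it follows that $\|w_k\|\ge\eta q/(16d\sqrt N)\ge c\|w_0\|$. Finally, $qK\ge cN^2$. ∎

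## 5. Conclusion

With a fixed enumeration and fixed parameters, over-relaxation improves the worst-case rate of the algorithm of [10] by a factor of order at most $\sqrt N$ on square images, and planar enumerations attain this factor. On grids of dimension three or more it gains at most a constant factor.

Methods with momentum are not subject to these bounds. The $O(k^{-2})$ estimate for FISTA [1] and Lemma 2.1 show that its restarted version halves the gap in $O(N)$ iterations, compare [3, 8]. Theorem 4.6 therefore separates Algorithm 1 from such methods by a power of $N$, for every enumeration and every choice of parameters.

The lower bounds use specially constructed images and initial flows close to an optimal one. They do not describe typical images, and we have not proved them for the initial flow $g_0=0$. We also leave open the effect of changing the enumeration between sweeps, and whether parameters that vary between sweeps can improve on $N^{3/2}$ in two dimensions.

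## References

[1] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).

[2] C. W. Cryer, The solution of a quadratic programming problem using systematic overrelaxation, *SIAM J. Control* 9 (1971).

[3] A. Ene, H. L. Nguyen and L. A. Végh, Decomposable submodular function minimization: discrete and continuous, *Advances in Neural Information Processing Systems* 30 (2017).

[4] V. V. Fock and A. A. Rosly, Poisson structure on moduli of flat connections on Riemann surfaces and the $r$-matrix, *Amer. Math. Soc. Transl. Ser. 2* 191 (1999).

[5] E. Gladin and E. Ibodova, Boundary geometry and global rates of cyclic coordinate descent for SVM duals, arXiv:2609.39240.

[6] P. Henrici, Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices, *Numer. Math.* 4 (1962).

[7] S. Kouachi, S. Dhuli and Y. N. Singh, Convergence rate analysis for periodic gossip algorithms in wireless sensor networks, arXiv:1805.02430.

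[8] P. Li and O. Milenkovic, Revisiting decomposable submodular function minimization with incidence relations, arXiv:1803.03851.

[9] Z.-Q. Luo and P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization, *J. Optim. Theory Appl.* 72 (1992).

[10] J. Niyobuhungiro, E. Setterqvist, F. Åström and G. Baravdish, Iterative TV minimization on the graph, arXiv:1911.11551.

[11] P. Oswald and W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727.

[12] J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.

[13] L. I. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, *Physica D* 60 (1992).

[14] M. S. Rudner, N. H. Lindner, E. Berg and M. Levin, Anomalous edge states and the bulk-edge correspondence for periodically driven two-dimensional systems, *Phys. Rev. X* 3 (2013), 031005.

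[15] R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, arXiv:1604.07130.

[16] R. S. Varga, Orderings of the successive overrelaxation scheme, *Pacific J. Math.* 9 (1959).

[17] C. Villani, Hypocoercivity, *Mem. Amer. Math. Soc.* 202 (2009).

[18] Z. Ye, T. Möllenhoff, T. Wu and D. Cremers, Optimization of graph total variation via active-set-based combinatorial reconditioning, arXiv:2002.12236.

[19] D. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.* 76 (1954).
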